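# On Optimal Lifting of Cover Inequalities: Matching Every Integral Lifting in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cover inequality for the 0-1 knapsack polytope can have exponentially many liftings. Finding the one that a given point violates most is NP-hard, whether or not the coefficients must be integers. We show that one can nevertheless compute, in polynomial time and with no error tolerance, a possibly fractional lifting that is at least as violated as every integral or half-integral lifting. The cover need not be minimal. If any valid inequality is accepted as output, the method handles all covers at once. Requiring the computed lifting to have a polynomially bounded common denominator would solve a class of random subset-sum problems for which no efficient algorithm is known. The method also gives a result beyond knapsacks: on any 0-1 polytope described by inequalities with polynomially bounded integer coefficients, linear optimisation reduces in polynomial time to the case of polynomially bounded integer objectives.

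**Keywords:** knapsack problems; lifted cover inequalities; separation; polyhedral combinatorics

## 1 Introduction

Lifting turns a cover inequality into a strong cutting plane for a 0-1 linear program [1, 25]. The result depends on the lifting procedure and, for sequential lifting, on the order of the variables. One would like to make the best of all these choices for the fractional point at hand.

The procedure of Letchford and Souli [21] shows how varied the choices are. It accepts non-minimal covers, raises coefficients inside the cover, and finds facets that no lifting order produces. Its inequalities do share one feature with the classical ones: their coefficients are half-integers, no larger than the number of variables.

We prove that this arithmetic feature alone allows one polynomial-time algorithm to compete with all such liftings. Our main result, Theorem 1, takes any polytope of admissible coefficient vectors and any linear objective. It finds an admissible valid inequality that is at least as good as every *integral* one. The running time is polynomial in the binary length of the data and in the largest admissible coefficient. The theorem and its method lead to the following results.

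- For any cover and any point, one can find in polynomial time a lifting that is at least as violated as all integral and half-integral liftings. These include the results of all sequential up-lifting orders.
- One can find in polynomial time a violated valid inequality whenever such a lifting of *some* cover is violated, by however little.
- A polynomial bound on the common denominator of the computed lifting would yield a polynomial-time algorithm for planted random subset-sum problems with $m$ numbers of $m^{3/2}$ bits.
- For any 0-1 polytope that has a description with polynomially bounded integer coefficients, an optimisation algorithm that is pseudo-polynomial in the objective can be made polynomial.

These are complexity results. The polynomials have high degree, and the inequality returned need not define a facet.

Section 2 recalls earlier work. Section 3 contains the procedure and its consequences for knapsacks, and Section 4 treats general 0-1 polytopes.

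We write $N=\{1,\dots,n\}$ and $y(S)=\sum_{j\in S}y_j$. The inequality $\sum_{j\in N}s_jx_j\le s_0$ is identified with the vector $s=(s_0,\dots,s_n)$, and its *slack* at $x$ is
$$s[x]=s_0-\sum_{j\in N}s_jx_j .$$
Its *violation* at $x$ is $-s[x]$, which may be negative. Norms are Euclidean unless marked otherwise. All input is rational, and its *size* is its binary encoding length.

## 2 Literature Review

### 2.1 Covers and their liftings

Let $a_1,\dots,a_n,b$ be integers with $1\le a_j\le b$, and let
$$X=\{x\in\{0,1\}^n: a^Tx\le b\}.$$
The knapsack polytope is the convex hull of $X$. A set $C\subseteq N$ with $a(C)>b$ is a *cover*, and it is *minimal* if no proper subset is a cover. We put $c=|C|$. By a *lifting* of $C$ we mean any valid inequality
$$\alpha^Tx\le c-1,\qquad \alpha_j\ge1\ \ (j\in C),\qquad \alpha_j\ge0\ \ (j\notin C). \tag{1}$$
If $C$ is minimal, validity forces $\alpha_j=1$ on $C$, and the liftings are the usual simple lifted cover inequalities (LCIs).

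Balas' formula [1] gives an integral lifting. So does sequential up-lifting, which takes $O(nc)$ time for a given order [26]. The procedures of Letchford and Souli [21] and Prasad *et al.* [24] give half-integral liftings, whereas that of Gu *et al.* [11] can produce large denominators. General LCIs also use down-lifting [9, 25]. Their coefficients can be exponentially large and are NP-hard to compute [4].

### 2.2 Separation

Separation is NP-hard for cover inequalities [17], for LCIs [10] and for extended cover inequalities [6]. Even checking that a fractional lifting is valid is co-NP-complete [12]. Exact algorithms that do not run in polynomial time appear in [3, 15].

Known polynomial-time results restrict the data or allow a tolerance. Hojny and Roy [13] treat a fixed number of distinct weights. Bienstock and Zuckerberg [2] separate minimum-knapsack inequalities with coefficients bounded by a constant, up to an additive error. The knapsack approximation scheme [14] gives approximate separation over the whole polytope. Such tolerances cannot simply be made negligible, since a violation may be exponentially small in the size of the point.

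### 2.3 Tools

We use three standard facts.

**(F1)** Rational linear programs, and strictly convex quadratic programs, can be solved exactly in polynomial time [8, 18].

**(F2)** Suppose that a polytope is defined by inequalities whose sizes have a known bound, and is given by an exact separation oracle. Then one can test it for emptiness, and find a vertex that maximises a given linear function, in oracle-polynomial time [8, Chapter 6].

**(F3)** (Helly.) If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have none.

We also borrow two ideas. The use of small primes to keep a dynamic program outside a subspace is due to Pashkovich [22]. The scheme of fixing equations until one finds a real solution or rules out all integral ones resembles Chubanov's algorithm [5] for explicit linear systems. Our system is the set of validity conditions, which is exponentially large and NP-hard to separate.

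## 3 The Procedure and Its Consequences

From now on, $R$ is a positive integer and $\delta=1/(n+2)$.

### 3.1 A validity test

We cannot decide efficiently whether a fractional inequality is valid. The following weaker task will be enough. The affine hull of the empty set is taken to be empty.

**Definition 1** *Let $T\subseteq X$ be affinely independent, and let $w\in[-R,R]^{n+1}$ satisfy $w[t]=0$ for all $t\in T$. A* test *for $(T,w)$ either correctly declares $w$ valid, or returns a point $v\in X\setminus\operatorname{aff}(T)$ with $w[v]\le\delta/2$.*

**Remark 1** *Let $Y\subseteq\{0,1\}^n$, let $s\in\mathbb Q^{n+1}$, and let $M$ be a positive integer. If $v$ maximises $\sum_j\lfloor Ms_j\rfloor x_j$ over $Y$, then $s[x]\ge s[v]-n/M$ for all $x\in Y$.*

This holds because the rounding lowers each $s_j$ by less than $1/M$.

**Lemma 1** *A test can be carried out in time polynomial in $R$ and the size of $(a,b,w)$.*

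**Proof.** Put $M=4n/\delta$ and $p_j=\lfloor Mw_j\rfloor$. We maximise $p^Tx$ over $Y=X\setminus\operatorname{aff}(T)$.

This suffices, because the slack of $w$ vanishes on $\operatorname{aff}(T)$. If $Y$ is empty, then $w$ is valid. Otherwise, let $v$ be a maximiser. If $w[v]\le\delta/2$, we return $v$. If not, Remark 1 gives $w[x]>\delta/4$ on $Y$, so $w$ is valid.

To find $v$, use Gaussian elimination to obtain at most $n+1$ integral vectors $g^i$, of size polynomial in $n$, such that
$$\operatorname{aff}(T)=\{x: g^i[x]=0\text{ for all }i\}.$$
Let $L$ be the least positive integer with $2^L>\|g^i\|_1$ for all $i$. The product of the first $L$ primes is at least $2^L$. Hence a 0-1 point $x$ lies outside $\operatorname{aff}(T)$ if and only if $g^i[x]\not\equiv0\pmod r$ for some $i$ and some prime $r$ among the first $L$. These primes are $O(L^2)$.

Fix $g=g^i$ and $r$. Let $W(k,y,z)$ be the least weight $a(S)$ of a set $S\subseteq\{1,\dots,k\}$ with $p(S)=y$ and $g(S)\equiv z\pmod r$, or $+\infty$ if there is none. Then
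$$W(k,y,z)=\min\{W(k-1,y,z),\ a_k+W(k-1,y-p_k,z-g_k)\}.$$
Only $|y|\le nMR$ is relevant, so the table has polynomial size. We take the largest $y$ for which $W(n,y,z)\le b$ for some $z\not\equiv g_0$, and trace back the solution. The best solution over all pairs $(i,r)$ is the required $v$. □

### 3.2 The main procedure

**Theorem 1** *Let $\Pi\subseteq[-R,R]^{n+1}$ be a polytope given by explicit linear inequalities, and let $f$ be a linear function on $\mathbb R^{n+1}$. There is a deterministic algorithm, with running time polynomial in $R$ and the size of $(a,b,\Pi,f)$, that does one of the following:*

1. *It correctly reports that $\Pi$ contains no integral valid inequality.*
2. *It returns a valid inequality $w\in\Pi$ such that $f(w)\ge f(s)$ for every integral valid inequality $s\in\Pi$.*

For $T,V\subseteq X$, define
$$\Pi(T,V)=\{s\in\Pi:\ s[t]=0\ \ (t\in T),\quad s[v]\ge\delta\ \ (v\in V)\}.$$
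Algorithm 1 deals with the case $f=0$. It demands slack $\delta$, rather than zero, at each point returned by a test. When these demands become inconsistent, it identifies a point at which all integral valid inequalities in $\Pi$ are tight.

> **Algorithm 1:** Finding a valid inequality in $\Pi$
>
> 1. Set $T:=\emptyset$ and $V:=\emptyset$.
> 2. If $\Pi(T,\emptyset)$ is empty, report "none" and stop.
> 3. If $\Pi(T,V)$ is empty, go to step 5.
> 4. Let $w$ be the point of minimum norm in $\Pi(T,V)$, and test $(T,w)$. If $w$ is declared valid, return it and stop. Otherwise add the returned point to $V$ and go to step 3.
> 5. Find $v\in V$ for which the system
> $$s\in\Pi(T,\emptyset),\qquad s[u]\ge0\ \ (u\in V),\qquad s[v]\ge1 \tag{2}$$
> has no solution. Set $T:=T\cup\{v\}$ and $V:=\emptyset$, and go to step 2.

**Proof of Theorem 1.** *Step 5 can always be executed.* When it is reached, $\Pi(T,\emptyset)$ is non-empty and $\Pi(T,V)$ is empty. By (F3), there is a non-empty $V'\subseteq V$ with $|V'|\le n+2$ and $\Pi(T,V')=\emptyset$. Suppose that (2) had a solution $s^v$ for each $v\in V'$. The average of these solutions would lie in $\Pi(T,\emptyset)$ and have slack at least $1/|V'|\ge\delta$ at each point of $V'$. This is a contradiction. A suitable $v$ is therefore found by solving $|V|$ linear programs.

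*The answers are correct.* We claim that $\Pi(T,\emptyset)$ always contains every integral valid $s\in\Pi$. This is clear at the start. In step 5, such an $s$ satisfies the first two conditions of (2), so it violates the third. Thus $s[v]$ is an integer in $[0,1)$, which means that $s[v]=0$. The claim follows, and it justifies the answer "none". Any inequality returned in step 4 is valid and lies in $\Pi$.

*The running time is polynomial.* Call a period in which $T$ is constant a *phase*. All points of $V$ lie outside $\operatorname{aff}(T)$. Hence $T$ stays affinely independent, and there are at most $n+2$ phases.

Within a phase we use the usual perceptron argument. Let $w$ and $w'$ be consecutive minimum-norm points, and let $v$ be the point returned by the test of $w$. Since $w'[v]-w[v]\ge\delta/2$, the Cauchy–Schwarz inequality gives
$$\|w'-w\|^2\ge\frac{\delta^2}{4(n+1)}.$$
Also, $w'$ lies in the convex set over which $w$ has minimum norm, so $w^T(w'-w)\ge0$. Therefore
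$$\|w'\|^2\ge\|w\|^2+\frac{\delta^2}{4(n+1)}.$$
Squared norms in $\Pi$ are at most $(n+1)R^2$, so a phase contains $O(n^4R^2)$ tests. Each linear or quadratic program is built only from $\Pi$, $\delta$ and 0-1 vectors. Thus sizes do not accumulate, and (F1) and Lemma 1 give a polynomial bound.

*The objective.* Scale $f$ to have integer coefficients, and put $B=R\|f\|_1$. Run Algorithm 1 on $\Pi$. If it reports "none", we are in case 1.

Otherwise, maintain integers $\ell<\ell'$ with two properties: we know a valid $w\in\Pi$ with $f(w)\ge\ell$, and no integral valid $s\in\Pi$ has $f(s)\ge\ell'$. Start from $\ell=-B$ and $\ell'=B+1$. Running Algorithm 1 on $\{s\in\Pi:f(s)\ge k\}$, where $k=\lfloor(\ell+\ell')/2\rfloor$, allows us to replace $\ell$ or $\ell'$ by $k$. After $O(\log(B+2))$ runs we have $\ell'=\ell+1$. Since $f$ is integer-valued at integral points, $w$ is then as required in case 2. □

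**Example 1.** Let $a=(4,4,4,4,5,5,5,5)$, $b=17$ and $C=\{5,6,7,8\}$. The liftings of $C$ correspond to the vectors $(\alpha_1,\dots,\alpha_4)\in[0,1]^4$ in which any three entries sum to at most 2. Over integral liftings, the maximum of $\alpha_1+\dots+\alpha_4$ is 2.

Let $\Pi\subseteq[0,3]^9$ be defined by $s_0=3$, $s_5=\dots=s_8=1$ and $s_1+\dots+s_4\ge2$. Its minimum-norm point is
$$\tfrac12(x_1+\dots+x_4)+x_5+\dots+x_8\le3 .$$
Each of the first four phases adds to $T$ the incidence vector of a three-element subset of $C$. All other points of $X$ have slack at least $1/2$, so the fifth phase returns this inequality. It matches the best integral lifting, although no integral lifting has been computed. □

### 3.3 Lifting and separation

**Theorem 2** *Given a cover $C$, minimal or not, a point $x^*$ and a positive integer $Q$, one can find a lifting of $C$ that is at least as violated at $x^*$ as every lifting of $C$ whose coefficients have a common denominator at most $Q$. The time is polynomial in $Q$ and the size of $(a,b,x^*)$.*

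**Proof.** Since $a_j\le b$, every lifting has $\alpha_j\le c-1$. For $q=1,\dots,Q$, apply Theorem 1 with $R=qn$, $f(s)=-s[x^*]$ and
$$\Pi=\{s:\ s_0=q(c-1),\quad q\le s_j\le s_0\ \ (j\in C),\quad 0\le s_j\le s_0\ \ (j\notin C)\}.$$
This polytope contains $q$ times the cover inequality, so case 2 occurs. Divide the output by $q$, and keep the most violated of the $Q$ results. □

With $Q=2$, the competitors include every sequential up-lifting and the liftings of [1, 21], as well as the half-integral lifting of [24]. For a minimal cover, the lifting of [11] can be computed separately and added to the comparison.

**Example 1 (cont.)** Suppose that $x_1^*=\dots=x_4^*>0$. The procedures of [1, 21], applied to $C$, give $\alpha_1=\dots=\alpha_4=0$. The best half-integral liftings have $\alpha_1+\dots+\alpha_4=5/2$. With $Q=3$, Theorem 2 returns $\alpha_1=\dots=\alpha_4=2/3$. □

The cover does not have to be supplied.

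**Theorem 3** *Given $x^*$ and $R$, one can find a valid inequality $\alpha^Tx\le1$ such that*
$$\alpha^Tx^*\ \ge\ \pi^Tx^*/\pi_0$$
*for every valid inequality $\pi^Tx\le\pi_0$ with $\pi\in\mathbb Z_+^n$ and $\pi_0\in\{1,\dots,R\}$. The time is polynomial in $R$ and the size of $(a,b,x^*)$.*

**Proof.** Validity implies $\pi_j\le\pi_0$. For $r=1,\dots,R$, apply Theorem 1 to $\Pi=\{s\in[0,r]^{n+1}:s_0=r\}$ and $f(s)=-s[x^*]$. Divide the output by $r$, and keep the best result. □

Because the dependence on $R$ is polynomial, the coefficients may grow with $n$, as they do in LCIs. The choice $R=2n$ takes in all half-integral liftings of all covers. This does not conflict with [6, 10, 17], since the output need not belong to the family in question.

**Remark 2** *Suppose that a general LCI is obtained from a minimal cover by $k$ blocks of sequential steps, each consisting only of up-lifting or only of down-lifting. Then its right-hand side is at most $n^{k+1}$. Thus Theorem 3 applies in polynomial time for each fixed $k$.*

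To see this, let $\rho$ be the current right-hand side, and let $e$ be the sum of the left-hand coefficients minus $\rho$. Initially $\max\{\rho,e\}\le n$. Up-lifting creates a coefficient of at most $\rho$ and leaves $\rho$ unchanged. Down-lifting creates one of at most $e$ and leaves $e$ unchanged. So each block multiplies $\max\{\rho,e\}$ by at most $n$.

**Corollary 1** *Consider a feasible 0-1 linear program with an integral objective to be maximised, and optimal value $z^*$. Let $z_R$ be its linear programming bound after adding, for each row, all inequalities with integer entries in $[-R,R]$ that are valid for the 0-1 solutions of that row. An integer $z$ with $z^*\le z\le z_R$ can be computed in time polynomial in $R$ and the input size.*

**Proof.** Lemma 1 and Theorem 1 do not use the assumption $1\le a_j\le b$, so they apply to every row. For an integer $t$, let $P_t$ be the set of points of objective value at least $t$ that lie in the 0-1 hull of every row. Run the emptiness test of (F2) on $P_t$.

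At a query point $x^*$, first check the bounds, the rows and the objective constraint. Then apply Theorem 1 to each row, with $\Pi=[-R,R]^{n+1}$ and $f(s)=-s[x^*]$. If no violated inequality appears, stop, because $x^*$ shows that $t\le z_R$. If this never happens, all answers were correct for $P_t$. The test then shows either that $P_t$ is empty, so that $z^*<t$, or that it is not, so that $t\le z_R$.

Binary search yields an integer $z$ with $z\le z_R$ and $z^*<z+1$. □

### 3.4 The need for fractional coefficients

Theorem 2 compares a fractional output with competitors of small denominator. We now show why both sides of this comparison matter. Parts (a) and (b) below are in the spirit of [10, 12], and we claim no novelty for them.

**Theorem 4** *The following hold even if the given cover is minimal.*

*(a) Finding a most violated integral lifting is NP-hard.*

*(b) Finding a most violated lifting is NP-hard.*

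*(c) Suppose that, for some constant $D$, a polynomial-time algorithm always finds a lifting that has a common denominator at most $n^D$ and is at least as violated as every integral lifting. Let $u_1,\dots,u_m$ be independent and uniform in $\{1,\dots,2^\ell\}$, where $\ell=\lceil m^{3/2}\rceil$. Then any fixed $z^0\in\{0,1\}^m$ can be recovered from $u$ and $u^Tz^0$ in polynomial time, with probability tending to 1.*

The lattice methods of [7, 20] solve the problem in (c) when $\ell$ is of order $m^2$. To our knowledge, no polynomial-time method is known for $\ell=\lceil m^{3/2}\rceil$.

The proof needs two lemmas. Call a system of equations $y(e)=1$ $(e\in E)$ *short* if each $e\in E$ is a set of one, two or three indices.

**Lemma 2** *Given positive integers $u_1,\dots,u_m$ and an integer $t\ge0$, one can build in polynomial time a short system whose variables include $z_1,\dots,z_m$, with the following property. If $u^Tz=t$ has a 0-1 solution, then so does the system, and every non-negative solution of the system satisfies $z\in[0,1]^m$ and $u^Tz=t$.*

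**Proof.** Whenever the binary digit of $u_j$ at place $l$ is 1, put a token labelled $z_j$ at place $l$. While some place holds two tokens, take the lowest such place $l$ and two of its tokens, labelled $\xi$ and $\xi'$. Introduce new variables $\mu,\mu',\kappa,\sigma$ and the equations
$$\xi=\mu+\kappa,\qquad \xi'=\mu'+\kappa,\qquad \sigma=\mu+\mu'. \tag{3}$$
Replace the two tokens by a token $\sigma$ at place $l$ and a token $\kappa$ at place $l+1$.

The number $\tau$ of tokens is constant, and every processed place keeps one token for good. So there are at most $\tau^2$ steps. Equations (3) imply $\xi+\xi'=\sigma+2\kappa$. Hence the sum over all tokens of $2^{\text{place}}$ times the label always equals $u^Tz$. Every 0-1 vector $z$ extends to a 0-1 solution of these equations, by taking $\kappa=\xi\xi'$.

Finally, require the label of each remaining token to equal the digit of $t$ at its place. If $u^Tz=t$ has a 0-1 solution, then its extension meets these requirements, and all non-zero digits of $t$ lie at occupied places. Thus every real solution has $u^Tz=t$.

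To make the system short, give each variable $\xi$ a complement $\bar\xi$, with $\xi+\bar\xi=1$. Write $\xi=\mu+\kappa$ as $\bar\xi+\mu+\kappa=1$, and $\xi=0$ as $\bar\xi=1$. Non-negativity now confines all variables to $[0,1]$. □

**Lemma 3** *Given a short system in variables $y_1,\dots,y_k$, one can build in polynomial time a knapsack, a minimal cover, a point $x^*$ and integers $h_1,\dots,h_k$, with the following property. Suppose that the system has a 0-1 solution, and that a lifting $\alpha$ is at least as violated as every integral lifting. Then $y_i=h_i-\alpha_i$ defines a non-negative solution of the system.*

**Proof.** Put
$$B=3k^3+1,\qquad g_i=i+Bi^2+B^2i^3,\qquad H=1+\sum_{i=1}^kg_i,\qquad c=10H.$$
Let $J$ consist of items $1,\dots,k$, with $h_i=H+g_i$, and one item $j_e$ for each $e\in E$, with $h_{j_e}=c-h(e)$. All these numbers lie in $[1,c-1]$, and $h_{j_e}>c/2$.

We claim that the sets $S\subseteq J$ with $h(S)=c$ are exactly the sets $e\cup\{j_e\}$. A non-empty $S\subseteq\{1,\dots,k\}$ has $h(S)=|S|H+g(S)$ with $0<g(S)<H$, so $h(S)\ne c$. Hence a set with $h(S)=c$ contains exactly one item $j_e$. The remainder $S'$ has $h(S')=h(e)$, which gives $|S'|=|e|\le3$ and $g(S')=g(e)$. Reading digits in base $B$, we see that $S'$ and $e$ have the same first three power sums. By Newton's identities, $S'=e$.

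Give each $j\in J$ weight $ch_j$. Add a set $C$ of $c$ items of weight $c+1$, and let $b=c^2$. Then $C$ is a minimal cover. A set $S\subseteq J$ together with $\nu$ items of $C$ is feasible if and only if
$$h(S)+\nu\le c-1,\qquad\text{or}\qquad h(S)=c\ \text{ and }\ \nu=0.$$
Write $\alpha_j=h_j-y_j$ for $j\in J$. The first case shows that validity requires $y(S)\ge0$ whenever $h(S)\le c-1$, and the second that it requires $y(S)\ge1$ whenever $h(S)=c$. Thus (1) is valid if and only if
$$y\ge0,\qquad y(e)+y_{j_e}\ge1\quad(e\in E). \tag{4}$$

For a small $\theta>0$, put $x_i^*=\theta\,|\{e\in E:i\in e\}|$ and $x^*_{j_e}=2\theta$, and let $x^*$ vanish on $C$. The violation is a constant minus
$$\theta\sum_{e\in E}\big(y(e)+2y_{j_e}\big).$$
By (4), the sum is at least $|E|$, with equality exactly when $y(e)=1$ and $y_{j_e}=0$ for all $e$. A 0-1 solution of the system gives an integral lifting that attains equality. So $\alpha$ attains it too. □

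**Proof of Theorem 4.** (a) Apply Lemmas 2 and 3 to a subset-sum instance. If the instance is solvable, a most violated integral lifting reveals a solution.

(b) Take a partition instance $u_1,\dots,u_m$ with sum $2b$, where $b\ge2$ and $1\le u_j\le b$. Add a cover consisting of two items of weight $b$. Let $x^*$ be $1/2$ on the original items and zero on the cover. If a partition exists, then $x^*$ lies in the knapsack polytope, and no lifting is violated. Otherwise $\alpha_j=u_j/(b-1)$ defines a violated lifting.

(c) Apply the two lemmas with $t=u^Tz^0$, and run the assumed algorithm. We obtain $z\in[0,1]^m$ with $u^Tz=t$ and a common denominator $q\le m^{D'}$, for some constant $D'$. The vector $q(z-z^0)$ is integral, has entries of absolute value at most $m^{D'}$, and is orthogonal to $u$. A fixed non-zero vector is orthogonal to $u$ with probability at most $2^{-\ell}$. Therefore $z\ne z^0$ with probability at most $(2m^{D'}+1)^m2^{-\ell}$, which tends to zero. □

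## 4 Extension to General 0-1 Polytopes

The proof of Theorem 1 used the knapsack structure only through Lemma 1. We now show that no dynamic program is needed if the polytope has a description with small coefficients.

In this section, $X$ is any non-empty subset of $\{0,1\}^n$, and $P$ is its convex hull. We call $P$ *$R$-bounded* if it is the solution set of a system $\mathcal S$ of inequalities whose coefficients and right-hand sides are integers in $[-R,R]$. The algorithm is given $R$, but not $\mathcal S$. A *small-objective oracle* returns a maximiser over $X$ of any integral objective with entries $O(n^6R^2)$.

**Lemma 4** *If $P$ is $R$-bounded, a test can be carried out in polynomial time with at most $2n$ calls to a small-objective oracle.*

**Proof.** If $T$ is empty, one call replaces the dynamic program in Lemma 1. Otherwise, let $A=\operatorname{aff}(T)$, and let $z$ be the average of the points in $T$. Let $G$ be the rational matrix of the orthogonal projection onto $(A-z)^\perp$, and put $\varphi(x)=\|G(x-z)\|_\infty$. Then
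$$\operatorname{dist}(x,A)/n\ \le\ \varphi(x)\ \le\ \operatorname{dist}(x,A).$$
Define
$$\eta=\frac{\delta}{2n},\qquad r=\frac1{n(n+1)R},\qquad \epsilon=\frac{\eta r}{2n},\qquad \psi(x)=w[x]-\eta\varphi(x).$$

The function $\psi$ is the minimum of $2n$ affine functions, whose linear coefficients lie in $[-R-1,R+1]$. Apply Remark 1 to each of them, with $M=n/\epsilon=O(n^6R)$, and keep the best point found. This gives $v\in X$ with $\psi(v)\le\min_X\psi+\epsilon$.

If $\psi(v)<0$, then $v\notin A$, because $\psi$ vanishes on $A$. Also $w[v]<\eta\varphi(v)\le\delta/2$, so we may return $v$.

Otherwise $\psi\ge-\epsilon$ on $X$. As $\psi$ is concave, the same bound holds on $P$. We show that $w$ is valid.

Let $\mathcal S_0$ contain the members of $\mathcal S$ that are tight at all points of $T$, and let
$$A'=\{x:s[x]=0\text{ for all }s\in\mathcal S_0\}\supseteq A.$$
By integrality, every $s\in\mathcal S\setminus\mathcal S_0$ has $s[z]\ge1/(n+1)$. Every $s\in\mathcal S$ satisfies
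$$|s[x]-s[x']|\le nR\,\|x-x'\|. \tag{5}$$
So all points of $A'$ within distance $r$ of $z$ belong to $P$.

Suppose that $A'\ne A$. Choose a unit vector $d$ parallel to $A'$ and orthogonal to $A-z$. The points $z\pm rd$ lie in $P$, and $\varphi$ is at least $r/n$ at both. Since $w[z]=0$, we get
$$\psi(z+rd)+\psi(z-rd)\le-2\eta r/n=-4\epsilon .$$
This contradicts $\psi\ge-\epsilon$. Hence $A'=A$.

Now take $x\in X\setminus A$. Some $s\in\mathcal S_0$ has $s[x]\ge1$, so (5) gives $\operatorname{dist}(x,A)\ge r$. Consequently,
$$w[x]=\psi(x)+\eta\varphi(x)\ge-\epsilon+\eta r/n>0.$$
The slack of $w$ vanishes on $A$, so $w$ is valid. □

**Theorem 5** *If $P$ is $R$-bounded, then any rational linear function can be maximised exactly over $X$ using only a small-objective oracle. The time and the number of calls are polynomial in $n$, $R$ and the size of the function.*

**Proof.** Given a point $x^*$, run the algorithm of Theorem 1 with $\Pi=[-R,R]^{n+1}$, $f(s)=-s[x^*]$ and the test of Lemma 4. It returns a valid inequality that is at least as violated as every member of $\mathcal S$. If this inequality is violated, it separates $x^*$ from $P$. If not, then $x^*\in P$. We thus have an exact separation oracle, and (F2) completes the proof. □

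The geometry in Lemma 4 is related to the condition numbers that govern the convergence of Frank–Wolfe methods [19, 23].

**Corollary 2** *Consider a class of 0-1 polytopes that are $R$-bounded, with $R$ polynomial in the size of the instance. Linear optimisation over this class is solvable in polynomial time in each of the following cases:*

1. *It is solvable in polynomial time when the objective is integral and written in unary.*
2. *The sets $X$ are down-monotone, and there is a fully polynomial approximation scheme for maximising non-negative objectives.*

**Proof.** In the first case, the given algorithm is a polynomial-time small-objective oracle. In the second, let $p$ be a small objective. Replace its negative entries by zero, run the scheme with relative error $1/(1+\|p\|_1)$, and delete from the solution all items with $p_j<0$. The result is optimal by integrality. In both cases, Theorem 5 applies. □

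Suppose that a 0-1 optimisation problem is NP-hard, but solvable in polynomial time for unary objectives. By Corollary 2, its polytopes have no description with polynomially bounded integer coefficients unless P = NP. The classical argument of Karp and Papadimitriou [16] reaches this conclusion under the stronger assumption that NP differs from co-NP, and does not provide an algorithm.
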